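# A Note on the Stability of Trained Denoising Diffusion Probabilistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein guarantees for diffusion models usually assume that the learned backward process does not amplify perturbations too much. Training, however, only controls an $L^2$ error, which says nothing about derivatives. We prove that for the stochastic sampler with small steps, an inverse-polynomial $L^2$ error nevertheless controls how nearby trajectories separate. For arbitrary bounded data in dimension $D$, and whatever the Lipschitz constant of the network, typical trajectories obey the Lipschitz bound of the exact backward process, and expand by at most $\exp(O(\sqrt D\log D))$. Instability is inherited too. We construct a bounded distribution for which *every* accurate model is chaotic: changing the initial noise by $\exp(-D^{1/10})$ moves the sample by a constant fraction of the diameter of the instance space, with probability tending to one.

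## 1 Introduction

Denoising diffusion probabilistic models (DDPMs) (Sohl-Dickstein et al., 2015; Ho et al., 2020) generate a sample by passing Gaussian noise through a long chain of learned maps $g_\theta^t$, adding fresh noise after each one. Training them amounts to estimating the score functions of the noised data in $L^2$ (Song et al., 2021).

Mbacke and Rivasplata (2024) bound the Wasserstein error of a DDPM for arbitrary bounded data. Their bound contains the product $\prod_tK_\theta^t$ of the Lipschitz constants of the learned maps, so it avoids exponential dependence on the dimension only if this product does. Their Remark 3.2 suggests that the product is small, because $g_\theta^t$ is trained to match contractions. This raises two questions. Does a network fitted in $L^2$ inherit the stability of its target? And does every data distribution admit a model that is both accurate and stable?

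Worst-case Lipschitz constants are not inherited, since a small, fast oscillation makes them arbitrarily large. We therefore study typical trajectories: we run the sampler from two nearby initial points, with the same noise, and compare the outputs. In this form, we show that the answer to the first question is yes, and the answer to the second is no.

### 1.1 Related Works

An $L^2$-accurate score suffices to control the law of *one* trajectory (Chen et al., 2023; Benton et al., 2024). These proofs use Girsanov's theorem. It does not apply to two trajectories with the same noise, because their difference receives no noise. Analyses that compare trajectories instead assume Lipschitz bounds on the learned score (Kwon et al., 2022; Mbacke and Rivasplata, 2024; Beyler and Bach, 2025), or pay a factor exponential in the diameter of the data (De Bortoli, 2022).

For the deterministic sampler, Chewi et al. (2025, 2026) prove stability with exact scores and regular targets, and Zhang et al. (2025) study expansion at points of low generated density. Salmona et al. (2022) show that generators of multimodal distributions need large worst-case Lipschitz constants. None of these results describes the typical trajectories of all accurate models.

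Noise is known to give smooth flows to equations with rough drifts (Zvonkin, 1974; Krylov and Röckner, 2005; Flandoli et al., 2010). Those results use Hölder norms, or $L^p$ norms with $p>D$, which score matching does not control.

We borrow several ideas. Bedrossian et al. (2022) relate Lyapunov exponents to a partial Fisher information, and Crippa and De Lellis (2008) study flows through the logarithm of a distance. Our hard distribution combines superposition coding (Cover, 1972), soft covering (Han and Verdú, 1993), and an uncertainty principle for random rotations (Lyubarskii and Vershynin, 2010). Xun and Price (2026) use the sharp noise threshold of a random codebook to prove query lower bounds for diffusion sampling.

### 1.2 Our contributions

Our main tool is a substitute for Girsanov's theorem for two trajectories (Proposition 3.4). The learned pair satisfies the Itô formula of the exact pair, up to an error controlled by the $L^2$ score error and a polynomial in $D$. This gives upper bounds on the typical expansion of a trained model that do not involve the Lipschitz constant of the network.

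We then prove a stretched-exponential lower bound that holds for all accurate models of one fixed distribution. No architecture or regularization can remove this instability while keeping the model accurate. To our knowledge, both the transfer result and the lower bound are new.

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $Z$ for an independent standard Gaussian vector, and $C$ for absolute constants that may change from line to line. The dimension $D$ is sufficiently large. The instance space $\mathcal X$ is the centered ball of radius $R=3\sqrt D$ in $\mathbb R^D$, and $\mu$ is a distribution on $\mathcal X$.

### 2.1 Denoising Diffusion Models

**The forward process.** Let $X\sim\mu$ and $Y_s=X+B_s$, where $B$ is an independent Brownian motion. Let $p_s$ be the density of $Y_s$, and let $m_s(y)$ and $A_s(y)$ be the mean and covariance of $X$ given $Y_s=y$. The score $b_s=\nabla\log p_s$ satisfies
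$$b_s(y)=\frac{m_s(y)-y}{s},\qquad \nabla m_s=\frac{A_s}{s},\qquad \|\nabla A_s\|\le\frac{(2R)^3}{s}.\tag{1}$$
The last bound holds because $s\nabla A_s$ is the third central moment of the posterior. Higher derivatives are likewise given by posterior cumulants.

We use the noise levels $s_t=s_1+(t-1)h$, from $s_1=1/D$ to $s_T=D^3$. Dividing by $\sqrt{1+s_t}$ gives the forward process of Ho et al. (2020), as discussed in Section 3.3.

**The backward process.** A model consists of denoisers $m_\theta^t:\mathbb R^D\to\mathcal X$. Set $b_\theta^t(y)=(m_\theta^t(y)-y)/s_t$ and $g_\theta^t(y)=y+hb_\theta^t(y)$. The sampler draws $y_T$ from the prior $\mathcal N(0,(1+s_T)I)$, iterates
$$y_{t-1}=g_\theta^t(y_t)+\sqrt h\,\xi_t,\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,I),\tag{2}$$
and returns $y_1$. Its score error $\varepsilon$ is defined by
$$\varepsilon^2=\sum_{t=2}^Th\,\mathbb E\|b_\theta^t(Y_{s_t})-b_{s_t}(Y_{s_t})\|^2 .$$

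**Assumption 1.** The denoisers are $L$-Lipschitz for some $L\ge1$, and $\eta:=\varepsilon+L\sqrt h\le D^{-k}$, where $k$ is a sufficiently large absolute constant.

There is no upper bound on $L$. A rougher network only needs more steps. The exact denoisers satisfy the assumption with polynomially many steps.

### 2.2 Additional Definitions

Let $K_\star^t$ be the Lipschitz constant of the exact map $y\mapsto y+hb_{s_t}(y)$. It depends only on the data and the schedule.

Fix $\delta\in[e^{-D},1]$. Take independent $u\sim\mathcal N(0,(1+s_T-\delta^2/4)I)$ and $\xi\sim\mathcal N(0,I)$, and set
$$y_T=u-\tfrac\delta2\xi,\qquad y_T'=u+\tfrac\delta2\xi .$$
Both points follow the prior. We run (2) from each of them with the same noises $\xi_t$, and write $v_t=y_t'-y_t$.

For a vector field $b$ and a function $\phi(y,v)$, the *two-point generator* is
$$\mathcal A_b\phi=\langle b(y),\nabla_y\phi\rangle+\tfrac12\operatorname{tr}\nabla_y^2\phi+\langle b(y+v)-b(y),\nabla_v\phi\rangle .$$
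We call $\phi$ *admissible* if it is smooth on $\{v\ne0\}$ and
$$\|\nabla_y^i\nabla_v^l\phi\|\le D^C\min(1,\|v\|)^{-l}\qquad\text{for }1\le i+l\le3 .$$
The basic example is $\log\|v\|$.

A quantity is *negligible* if it is $D^{-\omega(1)}$, uniformly in all other parameters. It is *small* if its absolute value is at most $D^C\eta^{1/4}$ plus a negligible quantity. The exponents $C$ never depend on $k$. We choose $k$ so that every small quantity below is at most $D^{-2}$.

### 2.3 Our Approach

An error $e$ in the score acts on $\log\|v\|$ through the difference quotient $(e(y+v)-e(y))/\|v\|$, which can be huge. Inside an expectation, we move this difference from $e$ to the density of the pair. The price is the Fisher information of the pair under common translations. The common noise converts exactly this information into entropy, so its total over time is polynomially bounded.

For the lower bound, we build data from many layers of codes that become decodable one after another. The denoiser of a code is nearly linear before its threshold, and nearly locally constant after it. The difference of its values along two trajectories is a martingale. A martingale that starts away from zero and almost always ends near zero must sometimes be large, and this stretches the pair. With enough codes in parallel, every two consecutive layers add a constant to the expected logarithm of the distance.

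## 3 Main Result

### 3.1 Theorem Statement

**Theorem 3.1.** *Let $\delta\in[e^{-D},1]$.*

*(a) For every $\mu$ on $\mathcal X$ and every model satisfying Assumption 1, with probability at least $1-3/D$,*
$$\|y_1'-y_1\|\le2\Big(\prod_{t=2}^TK_\star^t\Big)\|y_T'-y_T\| .$$

*(b) Under the same hypotheses, for every $p\in(0,1)$, with probability at least $1-p-3/D$,*
$$\|y_1'-y_1\|\le\exp\Big(\frac{C\sqrt D\log D}{p}\Big)\|y_T'-y_T\| .$$

*(c) If $D$ is a power of two, there is a finitely supported $\mu$ on $\mathcal X$, depending only on $D$, such that every model satisfying Assumption 1 has*
$$\mathbb P\Big(\|y_1'-y_1\|\le\frac{\sqrt D}{6}\Big)\le\frac{C\log(D/\delta)\log D}{D^{1/9}} .$$

**Remark 3.1.** We make four comments on the statement.

- The bounds in (a) and (b) do not involve $L$. The worst-case product $\prod_tK_\theta^t$ can be arbitrarily larger.
- With $\delta=\exp(-D^{1/10})$, the probability in (c) tends to zero. Hence the typical expansion of the *most stable* accurate model of the *worst* distribution is $\exp(D^{\Theta(1)})$.
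- The models in (c) are excellent samplers, by Lemma 3.2. What fails is stability under common noise, even after discarding a constant fraction of the trajectories.
- The link between $L$ and $h$ lets the noise average out the oscillations of the network. Without it, a single step could stretch perturbations arbitrarily at almost no cost in $\varepsilon$.

### 3.2 Proof of the main theorem

Throughout the proof we take $u\sim p_{s_T-\delta^2/4}$, so that $y_T$ and $y_T'$ both have law $p_{s_T}$. By convexity, the KL divergence of this law from the original law of $u$ is at most $5/D^2$. By Pinsker's inequality, probabilities change by at most $2/D$.

The first lemma is the known estimate for one trajectory. Its proof is recalled in Appendix A.1.

**Lemma 3.2.** *Each of the paths $(y_t)_t$ and $(y_t')_t$ is within total variation $D\eta$ of $(Y_{s_t})_t$. Every fixed moment of $\|y_t\|$ and $\|y_t'\|$ is bounded by a power of $D$.*

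By coupling and Cauchy–Schwarz, if $f\ge0$ is a function of one path with $\mathbb Ef((y_t)_t)^2\le D^C$, then
$$\mathbb Ef((y_t)_t)\le\mathbb Ef((Y_{s_t})_t)+D^C\sqrt\eta.\tag{3}$$

#### Two trajectories

Fix a step $t'$. A *label* is a function $U$ of $(y_t,y_t')_{t\ge t'}$ taking at most $e^D$ values. For $t<t'$, let $f_t(y,v\mid U)$ be the conditional density of $(y_t,v_t)$, and set
$$\mathcal I_t=\mathbb E\|\nabla_y\log f_t(y_t,v_t\mid U)\|^2 .$$

**Lemma 3.3.** *For every label, $\sum_{t<t'}h\,\mathcal I_t\le D^C$.*

*Proof.* Let $H_t$ be the differential entropy of $(y_t,v_t)$ given $U$. It equals that of $(y_t,y_t')$ given $U$. We follow it through the two parts of a step.

The field $b=b_\theta^t$ is $L'$-Lipschitz with $L'=2DL$, and $hL'\le1/2$. Thus $g_\theta^t$ is a bi-Lipschitz bijection, and the pair keeps a density. Applying this map to both points changes the entropy by
$$\mathbb E\big[\log\det\nabla g_\theta^t(y_t)+\log\det\nabla g_\theta^t(y_t')\big]\ge h\,\mathbb E\big[\operatorname{div}b(y_t)+\operatorname{div}b(y_t')\big]-2Dh^2L'^2 .$$
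The sum of divergences is $\operatorname{div}_y[b(y)+b(y+v)]$. For $t<t'$, integration by parts in $y$ bounds its expectation from below by
$$-\tfrac14\mathcal I_t-\mathbb E\|b(y_t)+b(y_t')\|^2\ge-\tfrac14\mathcal I_t-D^C .$$
For $t=t'$ we use instead $h|\operatorname{div}b|\le hDL'\le1$.

Adding the common noise leaves $v$ unchanged. Conditionally on $(v,U)$, it runs the heat flow on $y$ for time $h$. In particular, $\mathcal I_{t-1}\le D/h$ is finite. By de Bruijn's identity, entropy grows along the heat flow at half the Fisher information, and the Fisher information is nonincreasing. The entropy therefore grows by at least $\frac h2\mathcal I_{t-1}$.

Summing over the steps, and using $hL^2\le1$, gives
$$H_t\ge H_{t'}+\frac14\sum_{t\le r<t'}h\,\mathcal I_r-D^C.\tag{4}$$
First apply (4) from step $T$ with a constant label. The initial entropy is at least $D\log\delta\ge-D^2$, so the unconditional entropy is at least $-D^C$ at every step. Conditioning on $U$ costs at most $D$, so $H_{t'}\ge-D^C$. Finally, the bound on second moments gives $H_1\le D^C$. Now (4) with $t=1$ proves the lemma. ∎

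**Proposition 3.4.** *Let $t''<t'$, and let $U$ be a label at step $t'$. For $t''<t\le t'$, let $\phi_t$ be admissible, and let $\bar b_t$ be a $D^C$-Lipschitz vector field with $\|\bar b_t(0)\|\le D^C$. Both may depend on $U$. Put $e_t=b_\theta^t-\bar b_t$ and*
$$\bar\varepsilon^2=\sum_{t''<t\le t'}h\,\mathbb E\big[\|e_t(y_t)\|^2+\|e_t(y_t')\|^2\big].$$
*Then*
$$\sum_{t''<t\le t'}\Big|\mathbb E\big[\phi_t(y_{t-1},v_{t-1})-\phi_t(y_t,v_t)-h\mathcal A_{\bar b_t}\phi_t(y_t,v_t)\big]\Big|\le D^{C'}(\bar\varepsilon+L\sqrt h),$$
*where $C'$ depends only on the exponents in the hypotheses.*

*Proof.* We first prove the bound with $b_\theta^t$ in place of $\bar b_t$. Set
$$\alpha=\|y_{t-1}-y_t\|,\qquad\beta=\frac{\|v_{t-1}-v_t\|}{\min(1,\|v_t\|)}\le hL'(1+\|v_t\|).$$
Since $\|v_{t-1}-v_t\|\le\|v_t\|/2$, the norm of $v$ stays within a factor of two of $\|v_t\|$ on the segment between the two states.

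In the Taylor expansion of $\phi_t$, keep the linear terms and the quadratic term in $y$. Their conditional expectation is $h\mathcal A_{b_\theta^t}\phi_t$, up to $D^Ch^2\|b_\theta^t(y_t)\|^2$. The remaining terms are at most $D^C(\alpha\beta+\beta^2+(\alpha+\beta)^3)$. By Lemma 3.2, the expected error is at most $D^CLh^{3/2}$ per step, and $D^CL\sqrt h$ in total.

Next, dropping the index $t$ and writing $\psi=\nabla_v\phi$,
$$(\mathcal A_{b_\theta}-\mathcal A_{\bar b})\phi=\langle e(y),\nabla_y\phi\rangle+\langle e(y+v)-e(y),\psi\rangle .$$
Let $\rho_t=(\mathbb E\|e(y_t)\|^2)^{1/2}+(\mathbb E\|e(y_t')\|^2)^{1/2}$. The first term contributes at most $D^C\rho_t$ in expectation. So does the second term on $\{\|v\|>1\}$.

Consider the second term on $\{\|v\|\le1\}$, for $t<t'$. Condition on $U$, and write $f$ for the density of the pair. Let $f^-$ and $\psi^-$ denote $f$ and $\psi$ evaluated at $(y-v,v)$. For fixed $v$, a change of variables gives
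$$\int\langle e(y+v)-e(y),\psi\rangle f\,dy=\int\langle e,\psi^--\psi\rangle f\,dy+\int\langle e,\psi^-\rangle(f^--f)\,dy .$$
Admissibility gives $\|\psi^--\psi\|\le D^C$ and $\|\psi^-\|\le D^C/\|v\|$. Hence the first integral contributes at most $D^C\rho_t$. The second is at most, in absolute value,
$$D^C\int\|e\|\,\big(\sqrt{f^-}+\sqrt f\big)\,\frac{|\sqrt{f^-}-\sqrt f|}{\|v\|}\,dy .$$
We have
$$\int\frac{|\sqrt{f^-}-\sqrt f|^2}{\|v\|^2}\,dy\le\int\|\nabla_y\sqrt f\|^2dy,\qquad\iint\|e\|^2f^-\,dy\,dv=\mathbb E\big[\|e(y_t')\|^2\mid U\big].$$
Cauchy–Schwarz in $(y,v,U)$ now bounds this contribution by $D^C\rho_t\sqrt{\mathcal I_t}$.

Cauchy–Schwarz in $t$ and Lemma 3.3 give $\sum_{t''<t<t'}h\rho_t(1+\sqrt{\mathcal I_t})\le D^C\bar\varepsilon$. For the single step $t=t'$, the Lipschitz bounds show that the second term costs at most $D^CLh$. ∎

For the true score $\bar b_t=b_{s_t}$, inequality (3) shows that $\bar\varepsilon$ is small. We use this choice, with a constant label, for both upper bounds.

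*Proof of Theorem 3.1(a).* Let $\chi$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0.1]$ and to $1$ on $[0.2,\infty)$. Set
$$\Lambda_T=\log(\delta\sqrt D),\qquad\Lambda_{t-1}=\Lambda_t+K_\star^t-1,\qquad\phi_t=\chi(\log\|v\|-\Lambda_{t-1}).$$
The definition of $K_\star^t$ gives
$$h\mathcal A_{b_{s_t}}\phi_t\le(K_\star^t-1)\,\chi'(\log\|v\|-\Lambda_{t-1}).$$
By (1), $|K_\star^t-1|\le hD^C$. The right-hand side is therefore $\chi(\log\|v\|-\Lambda_t)-\phi_t$, up to $h^2D^C$. Proposition 3.4 and telescoping give
$$\mathbb E\chi(\log\|v_1\|-\Lambda_1)\le\mathbb E\chi\big(\log(\|\xi\|/\sqrt D)\big)+\text{small}.$$
Except with negligible probability, $|\log(\|\xi\|/\sqrt D)|\le0.1$. So, except with small probability,
$$\log\frac{\|v_1\|}{\|v_T\|}\le0.3+\sum_t(K_\star^t-1)\le\log2+\sum_t\log K_\star^t .\qquad∎$$

*Proof of Theorem 3.1(b).* Let $V(s)=\mathbb E\operatorname{tr}A_s(Y_s)\le Ds$. We use the standard identity $V'(s)=s^{-2}\,\mathbb E\operatorname{tr}(A_s(Y_s)^2)$; see Benton et al. (2024). Cauchy–Schwarz and integration by parts give
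$$\int_{s_1}^{s_T}\frac{\mathbb E\|A_s(Y_s)\|}{s^2}\,ds\le\Big(\int_{s_1}^{s_T}\frac{ds}{s}\Big)^{1/2}\Big(\int_{s_1}^{s_T}\frac{V'(s)}{s}\,ds\Big)^{1/2}\le C\sqrt D\log D.$$
Writing $Y_s$ as $X+\sqrt sZ$ shows that the integrand on the left is $D^C$-Lipschitz. Together with (3), this yields
$$\sum_th\,s_t^{-2}\,\mathbb E\|A_{s_t}(y_t)\|\le C\sqrt D\log D.$$

Let $r=D^{-4}$ and $\Lambda=C_1\sqrt D\log D/p$, for a large constant $C_1$. By Lemma 3.2, except with small probability, $\|v_1\|\le2R+4$ and $\|v_T\|\ge\delta$. If $\delta e^\Lambda>r/2$, these bounds give $\|v_1\|\le D^5e^\Lambda\|v_T\|$, which suffices.

Otherwise, take the nonnegative admissible function
$$\phi(v)=\frac12\log\frac{1+\|v\|^2/\delta^2}{1+\|v\|^2/r^2}.$$
Its gradient is $\lambda v/\|v\|^2$ with $0\le\lambda\le\min(1,r/\|v\|)$. By (1),
$$\mathcal A_{b_s}\phi\le\frac{\|A_s(y)\|}{s^2}+\frac{8R^3r}{s^3}.$$
Proposition 3.4 gives $\mathbb E\phi(v_1)\le C_1\sqrt D\log D$. By Markov's inequality, $\phi(v_1)\le\Lambda$ with probability at least $1-p$. Since $\delta e^\Lambda\le r/2$, this implies $\|v_1\|\le2\delta e^\Lambda$. ∎

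#### The hard distribution

Let $n$ be the largest power of two not exceeding $D^{1/3}/\log D$, and set
$$N=\frac Dn,\qquad M=\Big\lfloor\frac{D^{1/9}}{\log D}\Big\rfloor,\qquad\sigma^2=\frac1{2M},\qquad r_j=2-\frac jM,\qquad\nu_j=1-j\sigma^2 .$$
We view $\mathbb R^D$ as $N$ blocks of dimension $n$. Given an orthogonal $N\times N$ matrix $O$, let $O_j=O\otimes I_n$ for odd $j$, and $O_j=I$ for even $j$.

Each layer $1\le j\le M$ has $N$ finite codebooks in $\mathbb R^n$, one per block. Choose one codeword from each, uniformly and independently, and let $W_j$ be the vector of their indices. Let $X_j$ be $O_j$ applied to the concatenated codewords. Write $W_{\le j}=(W_1,\dots,W_j)$ and $X_{\le j}=X_1+\dots+X_j$.

Each value of $W_{\le M}$ also has its own final codebook in $\mathbb R^D$, from which we draw $X_*$ uniformly. We let $\mu$ be the law of $X=X_{\le M}+X_*$.

Two more objects are attached to layer $j$. The first is the *ideal score*
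$$\bar b_s(y)=\nabla\log q_{j,s}(y-X_{\le j-1}),$$
where $q_{j,s}$ is the density of $X_j+\sqrt{s+\nu_j}\,Z$. It treats the earlier layers as known and the later ones as Gaussian. The second measures how evenly a vector $v\neq0$ is spread over the blocks $v^1,\dots,v^N$ of $O_j^\top v$:
$$F_j(v)=\sum_{i=1}^N\frac{u_i}{1+n^2u_i}\in[0,1],\qquad u_i=\frac{\|v^i\|^2}{\|v\|^2}.$$

**Lemma 3.5.** *The matrix $O$ and the codebooks can be chosen so that the following hold. Closeness of laws is measured in total variation.*

1. *There are at most $e^{D/2}$ choices of all the indices. The resulting atoms lie in $\mathcal X$ and are at least $\sqrt D/5$ apart. Each block codebook has diameter at most $\ell=4\sigma\sqrt n$.*
2. *Let $c$ be uniform on a block codebook of layer $j$. If $a\ge r_{j-1}+\nu_j$, the law of $c+\sqrt aZ$ is negligibly close to $\mathcal N(0,(a+\sigma^2)I)$. If $a\le r_j+\nu_j+\frac1{4M}$, then $c$ can be recovered from $c+\sqrt aZ$ with negligible error probability.*
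3. *If $s\ge r_j$, then $(W_{\le j},Y_s-X_{\le j})$ is negligibly close to $(W_{\le j},\sqrt{s+\nu_j}\,Z)$. If $s\le r_j+\frac1{4M}$, the maximum a posteriori (MAP) estimate of $W_{\le j}$ from $Y_s$ has negligible error probability.*
4. *If $r_j\le s\le r_{j-1}+\frac1{4M}$, then $\mathbb E\|b_s(Y_s)-\bar b_s(Y_s)\|^2$ is negligible.*
5. *For $1\le j<M$ and $v\ne0$, we have $F_j(v)+F_{j+1}(v)\ge1/50$.*

The proof uses random codebooks and is given in Appendix A.2.

Fix a layer $j$ and a value of $W_{\le j-1}$, and let $a=s+\nu_j\ge1$. Let $z^i$ be the blocks of $O_j^\top(y-X_{\le j-1})$. Let $\bar m_i$ be the posterior mean for the $i$-th block codebook at noise variance $a$. In these coordinates, the ideal score has blocks $(\bar m_i(z^i)-z^i)/a$. Define
$$d_i=\bar m_i(z^i+v^i)-\bar m_i(z^i),\qquad G_i=\frac{\langle d_i,v^i\rangle}{a\|v\|^2},\qquad G=\sum_iG_i,$$
$$\Psi=\sum_i\sqrt{\frac{\|d_i\|^2}{\|v\|^2}+D^{-4}},\qquad\Phi=\log\Big(1+\frac{\Psi}{\ell^2}\Big).$$
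Since $0\preceq\nabla\bar m_i\preceq\ell^2I$, we have $G_i\ge0$ and $0\le\Phi\le\log(1+2N)$.

The spatial derivatives of $\bar m_i$ of order at most four are bounded by $D^C$, and $d_i$ vanishes at $v=0$. Hence $\Phi$ is admissible, as are $F_j$ and $\log\|v\|$. Each derivative of $\Phi$ in $s$ multiplies these bounds by at most $D^C(1+\|y\|+\|v\|)$.

**Lemma 3.6.** *The operator $\mathcal L=-\partial_s+\mathcal A_{\bar b_s}$ satisfies*
$$\mathcal L\log\|v\|\ge G-1,\qquad\mathcal LF_j\le2G,\qquad\mathcal L\Phi\ge-\tfrac32G .$$

*Proof.* On functions of $v$ alone, $\mathcal L$ is the derivative in the direction with blocks $(d_i-v^i)/a$. Therefore
$$\mathcal L\log\|v\|=G-1/a,\qquad\mathcal Lu_i=2G_i-2u_iG\le2G_i .$$
The derivative of $u\mapsto u/(1+n^2u)$ lies in $[0,1]$, so the first two claims follow.

Each coordinate of $\bar m_i$ is a ratio of two solutions of the heat equation, whose denominator is the block density. Differentiating this ratio gives
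$$\partial_a\bar m_i(z)=\tfrac12\operatorname{tr}\nabla^2\bar m_i(z)+\nabla\bar m_i(z)\,\frac{\bar m_i(z)-z}{a},$$
with the trace taken coordinate by coordinate. Applying this at $z^i$ and at $z^i+v^i$ gives $\mathcal Ld_i=0$. Thus $\omega_i=d_i/\|v\|$ satisfies $\mathcal L\omega_i=-(G-1/a)\,\omega_i$.

The function $\chi(\omega)=(\|\omega\|^2+D^{-4})^{1/2}$ is convex and $1$-Lipschitz, and $0\le\langle\nabla\chi(\omega),\omega\rangle\le\chi(\omega)$. The chain rule gives $\mathcal L\Psi\ge-G\Psi$.

It remains to bound $\nabla_y\Psi$. We have $\nabla\bar m_i=\Sigma/a$, where $\Sigma$ is the posterior covariance of the codeword $c$. Its derivative in the direction $v^i$ is the posterior expectation
$$a^{-2}\,\mathbb E\big[\langle c-\bar m_i,v^i\rangle(c-\bar m_i)(c-\bar m_i)^\top\big],$$
whose norm is at most $a^{-2}\ell^2\langle v^i,\Sigma v^i\rangle^{1/2}$. The average of $\langle v^i,\Sigma v^i\rangle$ over the segment from $z^i$ to $z^i+v^i$ is $a\langle d_i,v^i\rangle$. Hence
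$$\|\nabla\bar m_i(z^i+v^i)-\nabla\bar m_i(z^i)\|^2\le\ell^4G_i\|v\|^2 .$$
The $i$-th term of $\Psi$ depends on $y$ only through $z^i$. The gradients of the terms are therefore orthogonal, and $\|\nabla_y\Psi\|^2\le\ell^4G$. We conclude that
$$\mathcal L\Phi=\frac{\mathcal L\Psi}{\ell^2+\Psi}-\frac{\|\nabla_y\Psi\|^2}{2(\ell^2+\Psi)^2}\ge-\frac32G .\qquad∎$$

We now return to the learned pair. Let $t_j$ be the smallest index with $s_{t_j}\ge r_j$. *Stage $j$* runs from step $t_{j-1}$ down to step $t_j$.

At step $t_j$, apply the MAP estimator of $W_{\le j}$ to each of the two trajectories. Let $S_j$ be the event that the two estimates agree at all of $t_1,\dots,t_j$, and let $S_0$ be the sure event. On $S_{j-1}$, we define $\bar b$, $G$ and $\Phi$ for stage $j$ using the common estimate of $W_{\le j-1}$. Let $\Phi_j^{\rm start}$ and $\Phi_j^{\rm end}$ be the values of $\Phi$ at the two ends of the stage.

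**Lemma 3.7.** *Outside an event of small probability, the following hold for all $j$:*
$$\Phi_j^{\rm start}\ge F_j(v_{t_{j-1}})/64\ \text{ on }S_{j-1},\qquad\Phi_j^{\rm end}\le1/D\ \text{ on }S_j .$$

*Proof Idea.* At the start, each $\bar m_i$ is close to a linear map. At the end, it is nearly constant between any two points that confidently decode to the same codeword. The full proof is in Appendix A.3.

*Proof of Theorem 3.1(c).* We apply Proposition 3.4 to stage $j$. On $S_{j-1}$, the label is the common estimate of $W_{\le j-1}$, and the reference field is the ideal score. Off $S_{j-1}$, the label takes one extra value, the reference field is the true score, and the test function is zero.

The error $\bar\varepsilon^2$ is bounded by a sum of quantities that each involve one trajectory and its own estimate. By items 3 and 4 of Lemma 3.5 and inequality (3), $\bar\varepsilon$ is small.

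Let $\phi$ be one of $\log\|v\|$, $F_j$ and $\Phi$, and take $\phi_t=\phi(s_{t-1},\cdot)$. Taylor expansion in $s$ costs at most $D^Ch^2$ per step in expectation. Telescoping gives
$$\mathbb E\big[1_{S_{j-1}}(\phi^{\rm end}-\phi^{\rm start})\big]=\sum_{t_j<t\le t_{j-1}}h\,\mathbb E\big[1_{S_{j-1}}\mathcal L\phi(s_t,y_t,v_t)\big]+\text{small}.\tag{5}$$
We bound the total expected stretching
$$\gamma=\sum_{j=1}^M\ \sum_{t_j<t\le t_{j-1}}h\,\mathbb E\big[1_{S_{j-1}}G(s_t,y_t,v_t)\big]$$
from both sides.

*Upper bound on $\gamma$.* Let $j^*$ be the first $j$ for which $S_j$ fails, or $M$ if there is none. Summing (5) for $\log\|v\|$ and using Lemma 3.6 gives
$$\gamma\le\mathbb E\log\|v_{t_{j^*}}\|-\mathbb E\log\|v_{t_0}\|+C .$$
By Jensen's inequality, the first term is at most $\log\sum_j\mathbb E\|v_{t_j}\|\le C\log D$.

For the second term, (1) gives $\mathcal A_{b_s}\log\|v\|\ge-1/s$. Proposition 3.4, applied from $T$ to $t_0$ with the true score, gives $\mathbb E\log\|v_{t_0}\|\ge\log\delta-C\log D$. Thus
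$$\gamma\le C\log(D/\delta).\tag{6}$$

*Lower bound on $\gamma$.* The events $S_{j-1}\setminus S_j$ are disjoint, and $\Phi\le\log(1+2N)$. Lemma 3.7 therefore gives $\sum_j\mathbb E[1_{S_{j-1}}\Phi_j^{\rm end}]\le C\log D$. Summing (5) for $\Phi$, and using Lemmas 3.6 and 3.7, we obtain
$$\sum_j\mathbb E\big[1_{S_{j-1}}F_j(v_{t_{j-1}})\big]\le C(\gamma+\log D).$$
Summing (5) for $F_j$ then gives
$$\sum_j\mathbb E\big[1_{S_{j-1}}F_j(v_{t_j})\big]\le C(\gamma+\log D).$$
Add these two inequalities, and apply item 5 of Lemma 3.5 to each $v_{t_j}$ with $1\le j<M$. Together with (6), this yields
$$\frac{M-1}{50}\,\mathbb P(S_M)\le C\log(D/\delta).$$

Finally, by Lemmas 3.2 and 3.5, the following holds for each trajectory except with small probability. Its endpoint is within distance $2$ of an atom of $\mu$, and all its estimates agree with the indices of that atom. If this holds for both trajectories and $S_M$ fails, the two atoms differ. In that case
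$$\|v_1\|\ge\sqrt D/5-4>\sqrt D/6 .$$
Substituting the value of $M$ completes the proof. ∎

### 3.3 Special cases: log-concave data and distilled samplers

The variables of Ho et al. (2020) are $x_t=y_t/\sqrt{1+s_t}$, with $\bar\alpha_t=1/(1+s_t)$. This rescaling multiplies a product of Lipschitz constants by a factor between $1$ and $D^{3/2}$.

By (1), the exact backward map has Jacobian
$$\frac{s_{t-1}}{s_t}I+\frac h{s_t^2}A_{s_t}(y).$$
After rescaling, the first term is the contraction factor $K_t'$ of Mbacke and Rivasplata (2024, Remark 3.2), who hold the clean sample fixed. The second term arises because its posterior mean varies with $y$. For log-concave data, this term is controlled, and trained models do contract.

**Corollary 3.8.** *If $\mu$ is log-concave on $\mathcal X$, then under Assumption 1, with probability at least $1-3/D$,*
$$\|x_1'-x_1\|\le\frac{C}{\sqrt D}\,\|x_T'-x_T\| .$$

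*Proof.* The density $p_s$ is log-concave, so $A_s\preceq sI$. Also $A_s\preceq R^2I$. Hence
$$\log\prod_tK_\star^t\le\sum_{t:\,s_t>R^2}h\Big(\frac{R^2}{s_t^2}-\frac1{s_t}\Big)\le C-2\log D .$$
Apply Theorem 3.1(a) and rescale. ∎

For the hard distribution, no moderately smooth map can imitate an accurate model noise by noise.

**Corollary 3.9.** *Take $\mu$ from Theorem 3.1(c) and any model satisfying Assumption 1. Let $\Gamma(y_T,\xi_T,\dots,\xi_2)$ be measurable and $\exp(D^{1/10})$-Lipschitz in its first argument. Then, uniformly over the model and $\Gamma$,*
$$\mathbb P\big(\|\Gamma-y_1\|\le\sqrt D/13\big)\longrightarrow0\qquad\text{as }D\to\infty .$$

*Proof.* Call this probability $p$, and take $\delta=D^{-1}\exp(-D^{1/10})$. The initial points are positively correlated Gaussians, so they are i.i.d. given a common Gaussian component. Condition on this component and on the noises. By Jensen's inequality, both runs are approximated within $\sqrt D/13$ with probability at least $p^2$.

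In that case $\|v_1\|\le2\sqrt D/13+\|\xi\|/D$, which is less than $\sqrt D/6$ except with negligible probability. Theorem 3.1(c) gives $p^2\le CD^{-1/90}\log D$. ∎

In particular, a distilled sampler that reproduces the outputs of the model with $D^{O(1)}$-Lipschitz steps needs $\Omega(D^{1/10}/\log D)$ steps, however many parameters it has.

## 4 Conclusion

For a DDPM with small steps, accurate score matching transfers the typical stability of the exact backward process to the trained model. For log-concave data, this justifies the expectation that trained models contract. For general bounded data, it forces a stretched-exponential sensitivity on every accurate model.

The exponents $1/9$ and $1/2$ in Theorem 3.1 do not match, and we have not optimized the accuracy exponent $k$. The hard distribution is built from large random codebooks. Whether the same instability occurs for distributions with efficiently computable scores remains open.

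## A Omitted Proofs

### A.1 Proof of Lemma 3.2

The time reversal of $Y$ is a diffusion with drift $b_s$ and unit noise. By Girsanov's theorem, as in Chen et al. (2023), the KL divergence of $(Y_{s_t})_t$ from $(y_t)_t$ is at most
$$\frac12\sum_t\int_{s_{t-1}}^{s_t}\mathbb E\|b_s(Y_s)-b_\theta^t(Y_{s_t})\|^2ds .$$
For $s\le s_t$ we have $\mathbb E[b_s(Y_s)\mid Y_{s_t}]=b_{s_t}(Y_{s_t})$. Hence $J(s)=\mathbb E\|b_s(Y_s)\|^2\le D/s$ is nonincreasing, and the integrand equals
$$\mathbb E\|b_{s_t}(Y_{s_t})-b_\theta^t(Y_{s_t})\|^2+J(s)-J(s_t).$$
Telescoping bounds the divergence by $(\varepsilon^2+hD^2)/2$. Pinsker's inequality gives the first claim.

For the moments, write (2) as
$$y_{t-1}=(1-h/s_t)\,y_t+(h/s_t)\,m_\theta^t(y_t)+\sqrt h\,\xi_t.$$
Thus $y_t$ is a convex combination of $y_T$ and points of $\mathcal X$, plus a centered Gaussian vector with covariance at most $s_TI$. The same arguments apply to $y_t'$. ∎

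### A.2 Proof of Lemma 3.5

We need two auxiliary facts. The first is the classical pair of coding and soft covering bounds.

**Lemma A.1.** *Draw a codebook of $K$ independent $\mathcal N(0,\sigma^2I_n)$ vectors, and let $c$ be uniform on it. Let $\sigma^2\le1\le a$ and $0<u\le n\sigma^2$, and set*
$$I(a)=\tfrac n2\log(1+\sigma^2/a),\qquad\tau=e^{-u^2/(4n\sigma^2)}+e^{-u/2}.$$
*If $\log K\le I(a)-2u$, the expected probability of error in recovering $c$ from $c+\sqrt aZ$ is at most $\tau$. If $\log K\ge I(a)+2u$, the expected total variation distance between the law of $c+\sqrt aZ$ and $\mathcal N(0,(a+\sigma^2)I)$ is at most $\tau$.*

*Proof.* Let $\varphi_a$ be the density of $\mathcal N(0,aI)$, and let $\imath(c,z)=\log[\varphi_a(z-c)/\varphi_{a+\sigma^2}(z)]$.

For Gaussian $c$ and $z=c+\sqrt aZ$, the variable $\imath-I(a)$ has the law of $\sqrt\kappa\sum_{i\le n}g_ig_i'$. Here $\kappa=\sigma^2/(a+\sigma^2)$, and the $g_i,g_i'$ are independent standard normals. For $|\lambda|\le1$, its moment generating function is $(1-\lambda^2\kappa)^{-n/2}\le e^{\lambda^2n\sigma^2}$. Each of its tails at distance $u$ therefore has probability at most $e^{-u^2/(4n\sigma^2)}$.

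To decode, look for a unique codeword with $\imath>I(a)-u$. An independent codeword satisfies $\mathbb Ee^\imath=1$. So some false codeword passes the test with probability at most $Ke^{u-I(a)}\le e^{-u}$.

For the second claim, the density ratio is $K^{-1}\sum_le^{\imath(c_l,z)}$. Split each term according to whether $\imath\le I(a)+u$, and center both parts. The upper part contributes at most the tail probability to the expected total variation. The lower part has variance at most $e^{I(a)+u}/K\le e^{-u}$ for each $z$, so it contributes at most $e^{-u/2}$. ∎

**Lemma A.2.** *Let $P$ and $Q$ be positive densities on $\mathbb R^d$, $d\le D$, that are negligibly close in total variation. Suppose that $P$ is the convolution of some law with $\mathcal N(0,I)$, and that $f=\log(P/Q)$ has $\|\nabla^3f\|\le D^C$. Then $\nabla f$ and $\nabla^2f$ are negligible outside a set of negligible $P$-probability.*

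*Proof.* Let $\tau>0$ be a negligible bound on the distance, and let $\zeta=\tau^{1/6}$. Since $\mathbb E_P|1-Q/P|\le2\tau$, we have $|f|\le2\sqrt\tau$ with probability at least $1-2\sqrt\tau$.

A translation of length at most $2\zeta$ changes $P$ by at most $\zeta$ in total variation. So, with probability at least $1-CD^2\zeta$, the same bound on $f$ holds at all the points $y+\zeta(\pm e_i\pm e_l)$, where the $e_i$ are the coordinate vectors. Central differences bound every first and second partial derivative at $y$ by $C\sqrt\tau/\zeta^2+D^C\zeta$, which is negligible. ∎

*Proof of Lemma 3.5.* Draw all codewords independently. Each block codebook of layer $j$ has $\lceil e^{I(a_j)}\rceil$ words with law $\mathcal N(0,\sigma^2I_n)$, where $a_j=r_j+\nu_j+\frac1{2M}\in[3/2,3]$. Each final codebook has $\lceil e^{D/4}\rceil$ words with law $\mathcal N(0,I_D/2)$. We show that items 1–4 hold with probability tending to one.

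*Item 1.* Since $I(a_j)\le n\sigma^2/3$, there are at most $\exp(D/6+D/4+o(D))\le e^{D/2}$ choices of indices. Each atom has law $\mathcal N(0,I_D)$, so it lies outside $\mathcal X$ with probability at most $e^{-2D}$.

Two different atoms use independent final codewords. Given the block codebooks, their difference is Gaussian with identity covariance. Bounding its density by $(2\pi)^{-D/2}$ shows that its norm is below $\sqrt D/5$ with probability at most $(e/25)^{D/2}$. The union bound over pairs succeeds because $e^3<25$.

Finally, there are $e^{o(n)}$ block codewords in total, and each has norm above $2\sigma\sqrt n$ with probability at most $e^{-n/2}$.

*Item 2.* It suffices to treat the two extreme values of $a$, because the others follow by adding noise. Both are at distance at least $1/(4M)$ from $a_j$, and $|I'|\ge n\sigma^2/25$ between them. Lemma A.1 therefore applies with $u=n\sigma^2/(300M)$.

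Since $n/M^3\ge\frac12\log^2D$, the resulting $\tau$ is negligible. Markov's inequality and a union bound over the $MN$ codebooks give the claim.

*Item 3.* Apply Lemma A.1 to the final codebooks, with dimension $D$, variance $1/2$, $a=1$ and $u=D/50$. Averaging over $W_{\le M}$ and using Markov's inequality proves the first statement for $j=M$.

We continue by downward induction. If the statement holds for $j$ and $s\ge r_{j-1}$, item 2 lets us replace $X_j+\sqrt{s+\nu_j}\,Z$ by $\sqrt{s+\nu_{j-1}}\,Z$. This proves it for $j-1$.

For the second statement, use upward induction. It suffices to take $s=r_j+\frac1{4M}$. Decode $W_{\le j-1}$ and subtract $X_{\le j-1}$. By the first statement, what remains is $X_j+\sqrt{s+\nu_j}\,Z$, up to a negligible error in the joint law. Item 2 decodes it block by block. The MAP estimator does at least as well.

*Item 4.* By item 3, $W_{\le j-1}$ can be recovered from $Y_s$ with negligible error. Hence $\mathbb E[X\mid Y_s,W_{\le j-1}]$ is negligibly close in $L^2$ to a function of $Y_s$, and therefore to its projection $\mathbb E[X\mid Y_s]$. By (1), we may replace $b_s$ by the score of the conditional density $p_s(\cdot\mid W_{\le j-1})$.

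By item 3 and Markov's inequality, this density is negligibly close to $q_{j,s}(\cdot-X_{\le j-1})$, except for a negligible fraction of the values of $W_{\le j-1}$. Both densities are Gaussian smoothings, with variance at least one, of laws with polynomially bounded support. Lemma A.2 shows that their scores are negligibly close outside an event of negligible probability. Both scores have fourth moments at most $D^C$, which gives the $L^2$ statement.

*Item 5.* Let $O$ be Haar distributed. For unit vectors $x$ and $x'$, we have $\mathbb P(|\langle x,Ox'\rangle|>1/4)\le2e^{-N/32}$. Take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $n^2$. They contain at most $(9N)^{n^2}$ points in total. Since $N\ge n^2\log^3D$, a union bound gives a matrix $O$ whose $n^2\times n^2$ submatrices all have norm at most $1/2$.

Suppose that a unit vector $v$ has $F_j(v)<1/50$ and $F_{j+1}(v)<1/50$. In each of the two bases, call a block *heavy* if $u_i>n^{-2}$. There are at most $n^2$ heavy blocks. The other blocks have total squared norm less than $1/25$.

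Let $\Pi$ and $\Pi'$ be the projections onto the heavy blocks of the two bases. Then
$$1\le\|v-\Pi'v\|+\|\Pi'(v-\Pi v)\|+\|\Pi'\Pi v\|\le\tfrac15+\tfrac15+\tfrac12,$$
which is a contradiction. ∎

### A.3 Proof of Lemma 3.7

Each probabilistic statement below concerns one trajectory and its own estimates. We check it for the exact path $(Y_{s_t})_t$, on which all estimates are correct except with negligible probability. Lemma 3.2 and a union bound then transfer it to both learned trajectories.

*Start of the stage.* Here $a\ge r_{j-1}+\nu_j$. By items 2 and 3 of Lemma 3.5, both the block density and the law of $z^i$ are negligibly close to $\mathcal N(0,(a+\sigma^2)I)$. Let $\kappa=\sigma^2/(a+\sigma^2)\ge\sigma^2/3.1$. By Lemma A.2, outside an event of small probability,
$$\|\bar m_i(z)-\kappa z\|\quad\text{and}\quad\|\nabla\bar m_i(z)-\kappa I\|$$
are negligible at the $i$-th block of each trajectory, for all $i$. On $S_{j-1}$, these two points are $z^i$ and $z^i+v^i$.

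If $\|v^i\|\le D^{-2}$, use the second estimate and $\|\nabla^2\bar m_i\|\le\ell^3\le D$. Otherwise, use the first estimate at both points. In either case $\|d_i-\kappa v^i\|\le2\|v^i\|/D$, and so $\|d_i\|\ge\sigma^2\|v^i\|/4$.

Since $u/(1+n^2u)\le\sqrt u/(2n)$, we obtain
$$\Psi\ge\frac{\sigma^2}{4}\sum_i\sqrt{u_i}\ge\frac{n\sigma^2}{2}F_j=\frac{\ell^2}{32}F_j .$$
Therefore $\Phi\ge\log(1+F_j/32)\ge F_j/64$.

*End of the stage.* Here $a\le r_j+\nu_j+\frac1{4M}$. The expected posterior mass outside the true codeword is at most twice the MAP error probability. By items 2 and 3 of Lemma 3.5, outside an event of small probability, the following holds for each trajectory and each block. The block posterior gives mass at least $1-D^{-2}$ to the codeword selected by that trajectory's estimate of $W_{\le j}$. On $S_j$, both trajectories select the same codeword.

The reciprocal of the posterior mass of a fixed codeword is a sum of exponentials of affine functions of $z$, so it is convex. The mass is therefore at least $1-D^{-2}$ on the whole segment from $z^i$ to $z^i+v^i$. On this segment, $\|\nabla\bar m_i\|\le\ell^2D^{-2}$.

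It follows that $\|d_i\|\le\ell^2D^{-2}\|v^i\|$. Hence $\Psi\le2N\ell^2D^{-2}$ and $\Phi\le2N/D^2\le1/D$. ∎
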